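\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\NC}{\mathcal N}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathsf T}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily The Termination Time of the Method of Partial
Inverses\\ under Slater's Condition}
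\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine, up to a polylogarithmic factor, the worst-case number of
iterations that Spingarn's method of partial inverses needs to solve a
strictly feasible convex feasibility problem exactly. Let $V$ be a closed
subspace of finite codimension $k\geq1$ in a Hilbert space, and let $C$ be
any closed convex set containing a ball of radius $\varrho$ centered in
$V$. If the unrelaxed, error-free method starts within distance
$\kappa\varrho$ of the center, where $\kappa\geq2$, then it stops at a
point of $V\cap C$ after at most $ck\kappa^2\log^c(2k\kappa)$ iterations,
where $c$ is an absolute constant. For $k\geq4$ and $\kappa\geq3$, we
construct polyhedra on which it takes at least $(k-2)(\kappa^2-4)$
iterations. The upper bound carries over to the Douglas--Rachford
algorithm with $k$ affine constraints, and to the primal-dual method of
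partial inverses for strictly feasible composite problems whose linear
operator maps into $\RR^k$.
\end{abstract}

\section{Introduction}

Let $\KK$ be a real Hilbert space, let $V$ be a closed vector subspace of
$\KK$, and let $A\colon\KK\to2^{\KK}$ be maximally monotone. Spingarn's
method \cite{Spin83} looks for $x\in V$ and $u\in V^\bot$ such that
$u\in Ax$ by running the proximal point algorithm \cite{Rock76} on the
partial inverse of $A$. Alghamdi, Alotaibi, Combettes, and Shahzad
\cite{Algh14} showed that, when $V$ is the graph of a linear operator, it
becomes a weakly convergent primal-dual splitting method for composite
inclusions. When $A$ is a normal cone operator, the method can do much
better than converge: it can reach a solution after finitely many
iterations. Our aim is to determine how many, in the following setting.

\begin{problem}
\label{prob:1}
Let $k\geq1$ be an integer, let $d\in[1,+\infty]$, and let $\kappa\geq2$.
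Suppose that $\dim V^\bot\leq k$ and $\dim V\leq d$. Let $C\subset\KK$ be
closed and convex, let $x_0\in V$, let $u_0\in V^\bot$, and suppose that,
for some $\widehat x\in V$ and some $\varrho>0$,
\begin{equation}
\label{e:slater}
B(\widehat x;\varrho)\subset C\quad\text{and}\quad
\|x_0+u_0-\widehat x\|\leq\kappa\varrho.
\end{equation}
Iterate
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
z_n=x_n+u_n\\
p_n=P_Cz_n\\
r_n=z_n-p_n\\
x_{n+1}=P_Vp_n\\
u_{n+1}=P_{V^\bot}r_n.
\end{array}
\right.
\end{equation}
Bound the \emph{termination time}
$\TT=\inf\{n\in\NN\mid z_n\in V\cap C\}$, from which $(z_n)_{n\in\NN}$ is
constant, in terms of $k$, $d$, and $\kappa$ only.
\end{problem}

Spingarn \cite{Spin85} proved that $\TT<+\infty$ for strictly feasible
finite systems of linear inequalities. Bauschke, Dao, Noll, and Phan
\cite{Baus16}, who work with the equivalent Douglas--Rachford iteration in
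Euclidean spaces, extended this to an affine subspace and a locally
polyhedral set, and to a hyperplane--epigraph configuration. Further cases
appear in \cite{Baus17}, and the case of a subspace and the nonnegative
orthant is studied in \cite{Pena21}. The classical criteria for finite
termination of the proximal point algorithm \cite{Luqu84,Rock76} do not
apply here; see \cite[Remark~3.8]{Baus16}. For general convex
inequalities, finite termination under Slater's condition is known for
other algorithms, which rely on prescribed steps or on perturbed
constraints \cite{Baus26,Guig26}. As far as we know, the results available
for \eqref{e:algo} do not bound $\TT$ uniformly over the sets satisfying
\eqref{e:slater}, even over polyhedra in a fixed dimension.

Our main result, Theorem~\ref{t:upper}, states that, for every closed
convex set in Problem~\ref{prob:1},
\begin{equation}
\label{e:main}
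\TT\leq c\,k\,\kappa\min\{\kappa,\sqrt d\}\log^c(2k\kappa),
\end{equation}
where $c$ is an absolute constant. Thus neither the number of faces of
$C$, nor its curvature, nor the position of the limit plays any role, and
$V$ may be infinite-dimensional. Theorem~\ref{t:lower} shows that
$\TT\geq(k-2)(\kappa^2-4)$ can occur whenever $k\geq4$, $\kappa\geq3$, and
$d\geq\kappa^2$. In this range, the worst-case termination time is
therefore $k\kappa^2$, up to the logarithmic factor.

As in \cite{Baus16,Spin85}, we place the origin at the limit and pair
positive combinations of the points $p_n$ with positive combinations of
the normals $r_n$. For a polyhedron, all these pairings are eventually
nonpositive. For a general set, we only know that a point is almost polar
to much later normals. This forces an almost obtuse angle either in $V$ or
in $V^\bot$. Slater's condition leaves room for about $\kappa^2$ mutually
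obtuse vectors in $V$, as in Novikoff's perceptron theorem \cite{Novi62},
and there is room for about $k$ of them in $V^\bot$ \cite{Rank55}. The
difficulty is to obtain the product of these two numbers, and not a Ramsey
number, although the ratio of the two components may vary over arbitrarily
many scales.

Section~\ref{sec:2} gives basic estimates on \eqref{e:algo}, and
Section~\ref{sec:3} provides three counting lemmas. The upper and lower
bounds are proved in Section~\ref{sec:4}. Section~\ref{sec:5} treats
composite problems, and Section~\ref{sec:6} lists what remains open.

\medskip
{\bfseries Notation.}
We write $\scal{\cdot}{\cdot}$ for scalar products, $P_C$ for the
projector onto $C$, and $B(x;\varrho)$ for a closed ball. The \emph{Gram
norm} of a finite family $(v_j)$ is the spectral norm of its Gram matrix,
that is, the maximum of $\|\sum_jc_jv_j\|^2$ subject to $\sum_jc_j^2=1$.

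\section{Basic estimates}
\label{sec:2}

In Problem~\ref{prob:1}, set
\[
a_n=P_Vr_n,\quad b_n=P_{V^\bot}r_n,\quad
\sigma_m=\sum_{n\geq m}\|r_n\|,\quad h=\lceil54\kappa\rceil,
\quad\text{and}\quad n_0=h\lceil\log_2(4\kappa)\rceil.
\]
Then \eqref{e:algo} gives
\begin{equation}
\label{e:rec}
x_{n+1}=x_n-a_n,\quad u_{n+1}=b_n,\quad\text{and}\quad
p_n=x_{n+1}+u_n-u_{n+1}.
\end{equation}

\begin{lemma}
\label{l:basic}
The sequence $(z_n)_{n\in\NN}$ converges strongly to a point
$\overline x\in V\cap C$ such that
$\|\overline x-\widehat x\|\leq\kappa\varrho$, and
$(\|z_n-\overline x\|)_{n\in\NN}$ is nonincreasing. Moreover, for every
$m\in\NN$, the following hold:
\begin{enumerate}
\item\label{l:basici}
$\|z_{m+1}-\overline x\|\leq\sigma_m\leq\kappa\|z_m-\overline x\|$.
\item\label{l:basicii}
$\|z_{m+h}-\overline x\|\leq\|z_m-\overline x\|/2$.
\item\label{l:basiciii}
$\sum_{n>m}\|z_n-\overline x\|\leq54(1+\log h)\sigma_m$.
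\item\label{l:basiciv}
If $m\geq n_0$, then
$\scal{\overline x-\widehat x}{r_m}\geq\varrho\|r_m\|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y\in V$. Splitting along $V$ and $V^\bot$ shows that
$\scal{z_{n+1}-y}{z_n-z_{n+1}}=\scal{p_n-y}{r_n}$. Hence
\[
\|z_n-y\|^2-\|z_{n+1}-y\|^2\geq2\scal{p_n-y}{r_n}.
\]
The right-hand side is nonnegative if $y\in V\cap C$, and it is at least
$2\varrho\|r_n\|$ if $y=\widehat x$. Thus $\sigma_0<+\infty$, and
\eqref{e:rec} shows that $z_n$ and $p_n$ converge to a common point
$\overline x\in V\cap C$. The first assertions follow. After a translation
along $V$, we assume that $\overline x=0$. Then
$\|u_{n+1}\|\leq\|r_n\|\leq\|z_n\|$.

\ref{l:basici}: We have $z_{m+1}=\sum_{n>m}a_n+b_m$ and
$2\varrho\sigma_m\leq\|z_m-\widehat x\|^2-\|\widehat x\|^2
\leq2\kappa\varrho\|z_m\|$.

\ref{l:basicii}: Since $p_j\in C$, we have $\scal{p_j-p_n}{r_n}\leq0$,
that is,
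\[
\scal{x_{j+1}-x_{n+1}}{x_n-x_{n+1}}+\scal{u_j-u_{j+1}}{u_{n+1}}
+\scal{u_{n+1}-u_n}{u_{n+1}}\leq0.
\]
Sum over $m\leq j<n\leq M$. The second term telescopes in $j$. The other
two telescope in $n$ after an application of
$2\scal{y'}{y'-y}\geq\|y'\|^2-\|y\|^2$. We obtain
\[
\sum_{j=m}^{M-1}\|x_{j+1}-x_{M+1}\|^2\leq
\sum_{j=m}^{M-1}\|u_{j+1}\|^2+2\sum_{n=m+1}^M\scal{u_n-u_m}{u_{n+1}}
\leq5\|z_m\|\sigma_m.
\]
Letting $M\to+\infty$ yields
$n\|z_{m+n}\|^2\leq\sum_{j>m}\|z_j\|^2\leq6\|z_m\|\sigma_m$ for all $m$
and $n$. We deduce by induction that
\begin{equation}
\label{e:27}
(\forall n\geq1)\quad\|z_{m+n}\|\leq27\sigma_m/n.
\end{equation}
For $n=1$, use \ref{l:basici}. For $n\geq2$, set $n_1=\lfloor n/2\rfloor$
and $n_2=n-n_1$. Then $n_1n_2\geq2n^2/9$ and
$\|z_{m+n}\|^2\leq6\|z_{m+n_1}\|\sigma_m/n_2\leq162\sigma_m^2/(n_1n_2)
\leq(27\sigma_m/n)^2$. Now take $n=h$ in \eqref{e:27} and use
\ref{l:basici}.

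\ref{l:basiciii}: By \ref{l:basicii}, the sum is at most twice that of its
first $h$ terms. Apply \eqref{e:27}.

\ref{l:basiciv}: Since $\|z_0\|\leq2\kappa\varrho$, \ref{l:basicii} gives
$\|p_m\|\leq\|z_m\|\leq\varrho/2$, while
$\scal{p_m-\widehat x}{r_m}\geq\varrho\|r_m\|$.
\end{proof}

\section{Three counting lemmas}
\label{sec:3}

The first lemma is an amortized variant of the Erd\H os--Szekeres theorem
on monotone subsequences \cite{Erdo35}.

\begin{lemma}
\label{l:es}
Let $(G_t,F_t,G'_t)_{1\leq t\leq n}$ be triples of integers. Call a set
$J\subset\{1,\ldots,n\}$ \emph{rising} if $F_s<G'_t$ for all $s<t$ in $J$,
and \emph{falling} if $F_s\geq G_t$ for all $s<t$ in $J$. Suppose that
rising sets have at most $K$ elements and that falling sets have at most
$K'$ elements. Then the following hold:
\begin{enumerate}
\item\label{l:esi}
If $G_t=G'_t$ for every $t$, then $n\leq(K+1)(K'+1)$.
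\item\label{l:esii}
$n\leq3(K+1)(K'+1)+\sum_{t<n}\max\{G_{t+1}-G'_t,0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $1\leq t\leq n+1$ and $q\in\ZZ$. Let $\alpha_t(q)$ be the largest size
of a rising subset of $\{s<t\mid F_s<q\}$, and let $\beta_t(q)$ be the
largest size of a falling subset of $\{s<t\mid F_s\geq q\}$. Both are
nondecreasing in $t$. As functions of $q$, $\alpha_t$ is nondecreasing and
$\beta_t$ is nonincreasing. Call $(\alpha_t(q),\beta_t(q))$ the label of
$q$ at time $t$. Let $U_t$ be the set of integer points of
$[0,K]\times[0,K']$ which dominate some label at time $t$ in the product
order. Then $U_{t+1}\subset U_t$, and the minimal points of $U_t$ are
labels. The numbers $\delta_t=|U_t\smallsetminus U_{t+1}|$ satisfy
$\sum_t\delta_t\leq(K+1)(K'+1)$.

Suppose that $\alpha_t(q)\leq\alpha_t(G'_t)$ and
$\beta_t(q)\leq\beta_t(G_t)$. Then the label of $q$ increases at time
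$t+1$. Indeed, if $F_t<q$, we can append $t$ to a rising set realizing
$\alpha_t(\min\{q,G'_t\})=\alpha_t(q)$. Otherwise, we can append it to a
falling set realizing $\beta_t(\max\{q,G_t\})=\beta_t(q)$. Consequently, a
minimal point $(\alpha,\beta)$ of $U_t$ with $\alpha\leq\alpha_t(G'_t)$
and $\beta\leq\beta_t(G_t)$ does not belong to $U_{t+1}$.

Let $\nu_t(q)$ be the number of minimal points $(\alpha,\beta)$ of $U_t$
with $\beta>\beta_t(q)$. These are labels of integers less than $q$, so
they satisfy $\alpha\leq\alpha_t(q)$. So does at least one other minimal
point, namely one dominated by the label of $q$. Taking $q=G'_t$, we get
\begin{equation}
\label{e:delta}
\delta_t\geq1+\nu_t(G'_t)-\nu_t(G_t).
\end{equation}

\ref{l:esi}: Here \eqref{e:delta} reads $\delta_t\geq1$.

\ref{l:esii}: No label has its second coordinate strictly between
$\beta_t(q+1)$ and $\beta_t(q)$. Hence
$\nu_t(q)\leq\nu_t(q+1)\leq\nu_t(q)+1$. In addition, if a minimal point of
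$U_{t+1}$ is not minimal in $U_t$, then one of its two lower neighbors
lies in $U_t\smallsetminus U_{t+1}$. Hence
$\nu_{t+1}(q)\leq\nu_t(q)+2\delta_t$. Altogether,
\[
\nu_{t+1}(G_{t+1})\leq\nu_t(G'_t)+2\delta_t+\max\{G_{t+1}-G'_t,0\}.
\]
Since $\nu_1=0$, it remains to sum \eqref{e:delta} over $t$.
\end{proof}

The second lemma uses the classical logarithmic bound for triangular
truncation \cite{Kwap70}.

\begin{lemma}
\label{l:gram}
Let $(v_j)_{1\leq j\leq n}$ and $(v'_j)_{1\leq j\leq n}$ be families in a
Hilbert space, with Gram norms $\Gamma$ and $\Gamma'$. Suppose that
$\max_j\|v_j\|\leq2$, that $8\log_2(2n)\sqrt{\Gamma'}\leq\sqrt\Gamma$, and
that $\scal{v_j+v'_j}{v_l}\leq1/n$ whenever $j<l$. Then $\Gamma\leq20$.
\end{lemma}
\begin{proof}
The matrix $(\scal{v'_j}{v_l})$ has norm at most $\sqrt{\Gamma\Gamma'}$.
By repeated bisection, its strictly upper triangular part is a sum of at
most $\log_2(2n)$ matrices, each made of submatrices on disjoint rows and
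columns. Thus, if $c_j\geq0$ and $\sum_jc_j^2=1$,
\[
\Big\|\sum_jc_jv_j\Big\|^2\leq4+1-2\sum_{j<l}c_jc_l\scal{v'_j}{v_l}
\leq5+\Gamma/4.
\]
Splitting general coefficients into positive and negative parts gives
$\Gamma\leq2(5+\Gamma/4)$.
\end{proof}

We shall combine it with two elementary facts about $n$ unit vectors with
Gram norm $\Gamma$. If they lie in a space of dimension $D$, then
$n\leq D\Gamma$, as is seen by taking the trace. If a linear functional of
norm at most $1$ is at least $1/\chi$ on each of them, then
$n\leq\chi^2\Gamma$, as is seen by applying it to their sum.

\begin{lemma}
\label{l:scales}
Let $\ell$ be an integer exceeding a suitable absolute constant, and let
$n\leq e^{4\sqrt\ell}$. Let $(y_j)_{1\leq j\leq n}$ and
$(w_j)_{1\leq j\leq n}$ be unit vectors in two Hilbert spaces, let $E$ and
$E'$ be linear operators of norm at most $4/\ell$ on these spaces, and set
$t_{jl}=e^{f_j-g_l}$, where $f_j$ and $g_l$ are arbitrary real numbers.
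Suppose that, whenever $j<l$,
\begin{equation}
\label{e:scales}
\scal{y_j+Ey_j}{y_l}+t_{jl}\scal{w_j+E'w_j}{w_l}\leq e^{-\ell/2}(1+t_{jl}).
\end{equation}
Suppose also that the subfamilies of $(y_j)$ and of $(w_j)$ with Gram norm
at most $20$ have at most $K$ and $K'$ members, respectively. Then
$n\leq8\ell^4(K+1)(K'+1)$.
\end{lemma}
\begin{proof}
Sort the residues of $f_j$ and $g_j$ modulo $\ell$ into intervals of
length $1/\ell$. On a set of at least $n/\ell^4$ indices, we can write
\[
t_{jl}=t\mu_j\delta_le^{\ell(F_j-G_l)},\quad F_j,G_l\in\ZZ,\quad
|\log t|\leq\ell/2,\quad|\log\mu_j|\leq1/\ell,\quad|\log\delta_l|\leq1/\ell.
\]
Dividing \eqref{e:scales} by $t_{jl}$ exchanges the roles of the two
families, so we may assume that $t\leq1$. On at least one eighth of the
remaining indices, one of the following holds:
\[
\text{(a)}\;\;F_j=G_j\;\text{for every}\;j;\qquad
\text{(b)}\;\;F_j\neq G_l\;\text{for all}\;j\;\text{and}\;l.
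\]
Indeed, if $F_j\neq G_j$ for at least half of them, color the integers
black or white at random, and keep those $j$ for which $F_j$ is black and
$G_j$ is white. We apply Lemma~\ref{l:es}\ref{l:esi} to the triples
$(G_j+1,F_j,G_j+1)$ which are kept.

On a falling set, $t_{jl}\geq e^{\ell/2}/2$ for $j<l$. Therefore
$\scal{w_j+E'w_j}{w_l}\leq6e^{-\ell/2}\leq1/n$. By Lemma~\ref{l:gram},
such a set has at most $K'$ elements.

On a rising set, $F_j\leq G_l$ for $j<l$. When $F_j<G_l$, we have
$t_{jl}\leq2e^{-\ell}$ and hence $\scal{y_j+Ey_j}{y_l}\leq1/n$. In case
(b), Lemma~\ref{l:gram} therefore applies to $(y_j)$. In case (a), let
$(\mathsf e_i)_{i\in\ZZ}$ be an orthonormal family and define $v_j$ and
$v'_j$ by
\[
v_j=\big(y_j,\sqrt t\,\delta_jw_j\otimes\mathsf e_{F_j}\big),\qquad
v_j+v'_j=\big(y_j+Ey_j,\sqrt t\,\mu_j(w_j+E'w_j)\otimes\mathsf e_{F_j}\big).
\]
For $j<l$, $\scal{v_j+v'_j}{v_l}$ is the left-hand side of
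\eqref{e:scales} if $F_j=F_l$, and it is $\scal{y_j+Ey_j}{y_l}$ otherwise.
In both cases it is at most $1/n$. Moreover,
$|\mu_j/\delta_j-1|\leq3/\ell$ gives
$\sqrt{\Gamma'}\leq12\sqrt\Gamma/\ell$. By Lemma~\ref{l:gram}, $(v_j)$ has
Gram norm at most $20$, and so does $(y_j)$. Thus rising sets have at most
$K$ elements.
\end{proof}

\section{The termination time}
\label{sec:4}

Until the end of the proof of Theorem~\ref{t:upper}, we work in
Problem~\ref{prob:1}. We assume that $V^\bot\neq\{0\}$, since otherwise
$\TT\leq1$. Let $\ell_0$ be a large enough absolute integer constant and
set
\[
\ell=\max\{\ell_0,\lceil\log^2(k\kappa)\rceil\},\quad W=\ell^6,\quad
H=\ell^7,\quad\Lambda=\ell^{15},\quad\omega=\min\{\kappa,\sqrt d\}.
\]
Since $k\kappa\leq e^{\sqrt\ell}$, every fixed power of $k\kappa\ell$ is
$e^{O(\sqrt\ell)}$. We write $\alpha\lesssim\beta$ if
$\alpha\leq\ell^c\beta$ for an absolute constant $c$. When we bound the
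size of a family by means of Lemma~\ref{l:gram} or Lemma~\ref{l:scales},
we may assume that it has at most $e^{4\sqrt\ell}$ members: the hypotheses
will pass to subfamilies, and the bound obtained will be less than
$e^{3\sqrt\ell}$.

We translate so that $\overline x=0$, discard the first $n_0$ iterations,
and renumber the others from $0$. Let $\NC_m$ be the convex cone generated
by $0$ and $(r_n)_{n\geq m}$, and set
\[
\varphi=-\scal{\cdot}{\widehat x}/(\kappa\varrho),\quad
\theta_n=\varphi(r_n),\quad\text{and}\quad\xi_m=\sum_{n\geq m}\theta_n.
\]
The functional $\varphi$ has norm at most $1$ and vanishes on $V^\bot$.
Lemma~\ref{l:basic} yields
\begin{equation}
\label{e:cone}
(\forall v\in\NC_0)\quad\varphi(v)\leq\|P_Vv\|\leq\|v\|\leq2\kappa\varphi(v),
\qquad\text{and}\qquad\|z_{m+1}\|\leq2\kappa\xi_m.
\end{equation}
Since $0\in C$, the norms of $p_n$ and $r_n$ are at most $\|z_n\|$. As
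$\scal{p_j}{r_n}\leq\scal{p_n}{r_n}$, we get
\begin{equation}
\label{e:polar}
(\forall j,n\in\NN)\quad
\scal{p_j}{r_n}\leq\min\{\|z_j\|,\|z_n\|\}\,\|r_n\|.
\end{equation}

For a geometrically decaying sequence $y=(y_n)$, set
$(Sy)_m=\sum_{n>m}y_n$. Then
$(S^qy)_m=\sum_{n>m}\binom{n-m-1}{q-1}y_n$ for $q\geq1$. By \eqref{e:rec},
$x_{n+1}=(Sa)_n$ and
\begin{equation}
\label{e:Sp}
Sp=S^2a+b.
\end{equation}
Lemma~\ref{l:basic}\ref{l:basiciii} gives
$\|(S^2a)_m\|\leq\sum_{n>m+1}\|z_n\|\leq\kappa\ell(S\theta)_m$. Therefore
\begin{equation}
\label{e:Sq}
(\forall q\geq2)\quad
(S^q\theta)_m\leq\|(S^qa)_m\|\leq\kappa\ell\,(S^{q-1}\theta)_m.
\end{equation}

Suppose that $\xi_{m+2W}>0$, and let $m^+$ be the least $n$ such that
$\xi_{n-1}\leq e^{-H}\xi_{m+2W}$. The \emph{ladder at $m$} consists of the
vectors $A_i\in V$ and $B_i\in V^\bot$ defined by
\begin{equation}
\label{e:ladder}
A_0+B_0=r_m\quad\text{and}\quad
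A_i+B_i=\sum_{m<n<m^+}\binom{n-m-1}{2i-1}r_n\quad(1\leq i\leq W).
\end{equation}
We set $\gamma_i=\varphi(A_i)$. Thus $A_i+B_i$ lies in $\NC_m$. The next
lemma shows that $A_{i+1}+B_i$ is almost polar to $\NC_{m^+}$.

\begin{lemma}
\label{l:ladder}
For the ladder at $m$, the following hold:
\begin{enumerate}
\item\label{l:ladderi}
$\xi_{m+2W}/2\leq(S^{2i}\theta)_m/2\leq\gamma_i\leq(\kappa\ell)^{2i}\xi_m$
for $1\leq i\leq W$.
\item\label{l:ladderii}
$\scal{A_{i+1}+B_i}{v}\leq e^{-2\ell}\gamma_{i+1}\varphi(v)$ for
$0\leq i<W$ and $v\in\NC_{m^+}$.
\item\label{l:ladderiii}
$\|A_i\|\leq8\kappa\ell(T\gamma_{i-1}+\gamma_i/T)$ for $2\leq i\leq W$ and
$T\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\zeta=\xi_{m+2W}$ and
$\Delta=\sum_{t\geq1}t^{2W}\min\{\|z_{m+t}\|,\|z_{m^+}\|\}$. By
\eqref{e:cone} and Lemma~\ref{l:basic}\ref{l:basicii},
$\|z_{m^+}\|\leq2\kappa e^{-H}\zeta$ and, for $t>2W$,
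$\|z_{m+t}\|\leq2\kappa\zeta\,2^{-\lfloor(t-2W-1)/h\rfloor}$. For $t>2W$,
we bound the minimum by the geometric mean. For an absolute constant
$c_1$, this gives
\[
\Delta\leq2\kappa(c_1hW)^{2W+1}e^{-H/2}\zeta\leq e^{-3\ell}\zeta,
\]
because the logarithm of $2\kappa(c_1hW)^{2W+1}$ is $O(\ell^{13/2})$. Note
that $\|(S^{2i}r)_m-A_i-B_i\|\leq\Delta$ for $0\leq i\leq W$.

\ref{l:ladderi}: We have $(S^{2i}\theta)_m\geq\xi_{m+2i}\geq\zeta$ and
$(S^{2i}\theta)_m-\Delta\leq\gamma_i\leq(S^{2i}\theta)_m$. The last bound
in \ref{l:ladderi} follows from \eqref{e:Sq}.

\ref{l:ladderii}: By \eqref{e:Sp}, $A_{i+1}+B_i$ lies within $2\Delta$ of
$(S^{2i+1}p)_m$. Hence, for $n\geq m^+$, \eqref{e:polar} gives
$\scal{A_{i+1}+B_i}{r_n}\leq3\Delta\|r_n\|\leq6\kappa\Delta\theta_n$. Now
use \ref{l:ladderi}.

\ref{l:ladderiii}: For every $j\in\NN$, $j\leq T+(4/T)\binom j2$. Thus
$S^2\leq TS+(4/T)S^3$ on nonnegative sequences, and therefore
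$S^{2i-1}\theta\leq TS^{2i-2}\theta+(4/T)S^{2i}\theta$. By \eqref{e:Sq}
and \ref{l:ladderi},
$\|A_i\|\leq\Delta+\kappa\ell(2T\gamma_{i-1}+8\gamma_i/T)$, and
$\Delta\leq\gamma_{i-1}$.
\end{proof}

The shift from $A_i$ to $A_{i+1}$ prevents us from comparing ladders
through Gram matrices. We shall almost remove it by smoothing near a
maximum of $\lambda^i\gamma_i$, for a suitable $\lambda>0$. Set
$s(t)=(1+t+\cdots+t^{\ell-1})/\ell$, and let $i_*$ be the index of a
largest coefficient of $s^\ell$. This coefficient is at least $\ell^{-2}$.
We say that $m$ carries a \emph{peak of size $\chi$} if there exist
$\lambda>0$ and vectors $\widetilde A_i\in V$ and
$\widetilde B_i\in V^\bot$, for $0\leq i\leq\ell^2+1$, such that
\begin{equation}
\label{e:peak}
\begin{cases}
\widetilde A_i+\widetilde B_i\in\NC_m,\quad\|\widetilde A_i\|\leq\chi,
\quad\varphi(\widetilde A_{i_*})=1,\\
\scal{\widetilde A_{i+1}+\lambda\widetilde B_i}{v}\leq e^{-\ell}\varphi(v)
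\quad\text{for}\;i\leq\ell^2\;\text{and}\;v\in\NC_{m^+}.
\end{cases}
\end{equation}
A set of indices is \emph{separated} if $m^+\leq m'$ for any two of its
elements $m<m'$.

\begin{lemma}
\label{l:count}
Let $\chi\in[1,6\kappa]$. A separated set of indices carrying peaks of
size $\chi$ has $\lesssim k\min\{\chi^2,d\}$ elements.
\end{lemma}
\begin{proof}
For $0\leq\nu\leq\mu\leq\ell$, set
$Q_{\mu,\nu}(t)=t^{\ell\nu}s(t)^{\ell-\mu}$. These polynomials have degree
at most $\ell^2$ and nonnegative coefficients which sum to $1$. Moreover,
\begin{equation}
\label{e:Q}
(t-1)Q_{\mu,\nu}=(Q_{\mu+1,\nu+1}-Q_{\mu+1,\nu})/\ell
\quad\text{if}\;\mu<\ell.
\end{equation}
If $Q=\sum_iq_it^i$, write $Q[Y]=\sum_iq_iY_i$. With a peak, we associate
the following vectors, indexed by $(\mu,\nu)$, in direct sums of copies of
$V$ or of $V^\bot$:
\[
y=\big(2^{-\mu}Q_{\mu,\nu}[\widetilde A]\big),\quad
y^+=\big(2^{-\mu}(tQ_{\mu,\nu})[\widetilde A]\big),\quad
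w=\big(2^{-\mu}Q_{\mu,\nu}[\widetilde B]\big).
\]
Since $\sum_{\mu,\nu}4^{-\mu}\leq2$, we have
$\ell^{-2}\leq\varphi(y_{0,0})\leq\|y\|\leq2\chi$. Define
$(Ey)_{\mu,\nu}=2(y_{\mu+1,\nu+1}-y_{\mu+1,\nu})/\ell$ for $\mu<\ell$, and
$(Ey)_{\ell,\nu}=0$. The operator $E$ does not depend on the peak, and
$\|E\|\leq4/\ell$. By \eqref{e:Q}, $y^+$ and $y+Ey$ differ only in the
components with $\mu=\ell$. Hence
$\|y^+-y-Ey\|\leq2^{1-\ell}\chi\sqrt{\ell+1}$.

Number the peaks in increasing order, and attach the subscript $j$ to the
objects associated with the $j$th one. For $j<l$, applying \eqref{e:peak}
in each component gives
$\scal{y_j^+}{y_l}+\lambda_j\scal{w_j}{w_l}\leq2\chi e^{-\ell}$. Since
$\log2>1/2$, it follows that
\[
\scal{y_j+Ey_j}{y_l}+\lambda_j\scal{w_j}{w_l}<e^{-\ell/2}\|y_j\|\,\|y_l\|.
\]
These inequalities are strict, so we may assume, after a small
perturbation, that no $w_j$ is zero. The normalized vectors satisfy
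\eqref{e:scales} with $E'=0$ and
$t_{jl}=\lambda_j\|w_j\|\,\|w_l\|/(\|y_j\|\,\|y_l\|)$. By the facts stated
after Lemma~\ref{l:gram}, Lemma~\ref{l:scales} applies with
$K=20\min\{4\chi^2\ell^4,(\ell+1)^2d\}$ and $K'=20(\ell+1)^2k$.
\end{proof}

\begin{lemma}
\label{l:exist}
Consider the ladder at $m$. Let $\iota\in\{0,1\}$ be such that
$\gamma_\iota>0$, let $\tau\in\RR$, and set
$\psi(i)=\log\gamma_i-\tau i-\ell^{-4}i^2$ for $\iota\leq i\leq W$.
Suppose that
\begin{equation}
\label{e:psi}
\max\psi\geq2\ell+\max\{\psi(\iota),\psi(W)\}.
\end{equation}
Then $m$ carries a peak of size $6\kappa$. If $\iota=1$ and $\tau\geq0$,
it carries a peak of size $\min\{6\kappa,48\kappa\ell e^{-\tau/2}\}$.
\end{lemma}
\begin{proof}
Let $i_0$ maximize $\psi$, and set $\lambda=\exp(-\tau-2\ell^{-4}i_0)$ and
$c_i=\lambda^{i-i_0}/\gamma_{i_0}$. Then
\[
\log(c_i\gamma_i)=\psi(i)-\psi(i_0)+\ell^{-4}(i-i_0)^2.
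\]
Hence, as long as $|i-i_0|\leq\ell^2+2$, we have $c_i\gamma_i\leq3$, and
$c_i\gamma_i\leq3e^{-2\ell}$ if $i\in\{\iota,W\}$. For
$i_0-i_*\leq i\leq i_0-i_*+\ell^2+1$, set
$(\widetilde A_i,\widetilde B_i)=c_i(A_i,B_i)$ if $\iota\leq i<W$, and
$(\widetilde A_i,\widetilde B_i)=(0,0)$ otherwise. By \eqref{e:cone},
$\|\widetilde A_i\|\leq6\kappa$. The vector
$\widetilde A_{i+1}+\lambda\widetilde B_i$ equals $c_{i+1}(A_{i+1}+B_i)$
or $0$, up to an error which occurs only for $i+1\in\{\iota,W\}$ and has
norm at most $6\kappa e^{-2\ell}$. Thus, after renumbering,
Lemma~\ref{l:ladder}\ref{l:ladderii} and \eqref{e:cone} give
\eqref{e:peak}.

Now suppose that $\iota=1$ and $\tau\geq0$, and set $T=e^{\tau/2}$. Then
$\lambda\leq T^{-2}$. For $i\geq2$ in the above range,
Lemma~\ref{l:ladder}\ref{l:ladderiii} gives
$c_i\|A_i\|\leq8\kappa\ell(T\lambda c_{i-1}\gamma_{i-1}+c_i\gamma_i/T)
\leq48\kappa\ell/T$. If $i=1$ is in the range, then
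$c_1\|A_1\|\leq1\leq c_{i_0}\|A_{i_0}\|$, where $i_0\geq2$.
\end{proof}

Let $\eta(m)$ be the least $t\in\NN$ such that $\xi_{m+t}\leq\xi_m/2$, and
call $m$ \emph{slow} if $\eta(m)>H$. If $m$ is slow, then
$\xi_{m+2W}>\xi_m/2>0$, so that the ladder at $m$ is defined. Slow indices
are few because they carry small peaks.

\begin{lemma}
\label{l:slow}
The number of slow indices is $\lesssim k\kappa\omega$.
\end{lemma}
\begin{proof}
For $T\in\{H,2H,4H,\ldots\}$, set $M_T=\{m\mid T<\eta(m)\leq2T\}$. Let
$m\in M_T$. By \eqref{e:Sq},
$(T-1)\xi_m/2\leq(S^2\theta)_m\leq\kappa\ell\xi_m$. Hence
$T\leq2\kappa\ell+1$, and at most $\ell$ values of $T$ occur.

We apply Lemma~\ref{l:exist} with $\iota=1$ and $\tau=2\log(T/\ell^2)$. By
Lemma~\ref{l:ladder}\ref{l:ladderi},
$\psi(i)-\log\xi_m\leq3i\sqrt\ell-\ell^{-4}i^2$, and this is at most
$\ell$ for $i\in\{1,W\}$. On the other hand,
\[
\gamma_\ell\geq\frac12\binom{T-1}{2\ell-1}\xi_{m+T}
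\geq\frac14\Big(\frac T{2\ell}\Big)^{2\ell-1}\xi_m,
\]
so that $\psi(\ell)-\log\xi_m\geq2\ell\log(\ell/2)-\log T-3\geq3\ell$.
Thus \eqref{e:psi} holds, and $m$ carries a peak of size
$\chi=\min\{6\kappa,48\kappa\ell^3/T\}$.

Let $m=m_0<m_1<\cdots<m_{2H+2}$ be elements of $M_T$ with gaps of at least
$2T$. Then $\xi_{m_{2H+1}}\leq2^{-2H-1}\xi_m\leq e^{-H}\xi_{m+2W}$, and
hence $m^+\leq m_{2H+2}$. Therefore, keeping every $4T(H+1)$th element of
$M_T$, starting with the first, leaves a separated set. By
Lemma~\ref{l:count}, this set has
$\lesssim k\chi\min\{\chi,\sqrt d\}\lesssim k\kappa\omega/T$ elements.
Thus $|M_T|\lesssim k\kappa\omega$.
\end{proof}

We now come to the main result.

\begin{theorem}
\label{t:upper}
There exists an absolute constant $c$ such that, in every instance of
Problem~\ref{prob:1},
\[
\TT\leq c\,k\,\kappa\min\{\kappa,\sqrt d\}\log^c(2k\kappa).
\]
\end{theorem}
\begin{proof}
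By \eqref{e:cone}, $\xi_n=0$ implies that $z_{n+1}=\overline x$. Since
$n_0\lesssim\kappa$, it suffices to show that $N\lesssim k\kappa\omega$
for every $N\in\NN$ such that $\xi_{N+2W}>0$.

\emph{Step 1: Selection of ladders.}
Call $m\in\{0,\ldots,N\}$ \emph{regular} if none of
$m+1,\ldots,m+\Lambda$ is slow. In this case,
$m^+\leq m+2W+2H^2+1\leq m+\Lambda$. Call a maximal interval of regular
indices a \emph{run}. By Lemma~\ref{l:slow}, the number of irregular
indices and the number of runs are $\lesssim k\kappa\omega$. The first
index of a run is slow, unless it is $0$.

In each run, we select indices as follows. The first index of the run is
selected and is called \emph{initial}. Given a selected index $m$,
consider its ladder, and set $i=1$ if $m$ is initial and $i=W$ otherwise.
By \eqref{e:ladder} and the triangle inequality, there exists $n$ such
that
\begin{equation}
\label{e:restart}
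m<n<m^+,\quad\theta_n>0,\quad\text{and}\quad
\|b_n\|/\theta_n\geq\|B_i\|/\gamma_i.
\end{equation}
If $n$ lies in the same run, we select it and continue; otherwise this run
is finished. Since $n\leq m+\Lambda$, it is enough to show that the number
of selected indices is $\lesssim k\kappa\omega$.

\emph{Step 2: Levels.}
Let $\varepsilon\in\left]0,1\right]$. For each selected ladder, write
$B_i=\|B_i\|w_i$, where $w_i$ is a unit vector in $V^\bot$, and set
\[
\beta_i=\|B_i\|+\varepsilon\gamma_i,\quad y_i=A_i/\gamma_i,\quad
g_i=\log(\gamma_i/\beta_i),\quad f_i=\log(\beta_i/\gamma_{i+1}).
\]
Only an initial ladder can have $\gamma_0=0$. In that case $f_0=-\infty$,
and $y_0$ and $g_0$ will not be used. By \eqref{e:cone},
$1=\varphi(y_i)\leq\|y_i\|\leq2\kappa$ and $g_i\geq-\ell$. At a slow
index, $\gamma_1\geq\xi_m/4$, and hence $f_0\leq\ell$.

Let $m$ and $m'\geq m+\Lambda$ be selected, and mark with primes the
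quantities attached to $m'$. Divide
Lemma~\ref{l:ladder}\ref{l:ladderii}, with $v=A'_j+B'_j$, by
$\gamma_{i+1}\gamma'_j$. As there are finitely many such inequalities, we
can fix $\varepsilon$ so small that, in all cases,
\begin{equation}
\label{e:levels}
\scal{y_{i+1}}{y'_j}+e^{f_i-g'_j}\scal{w_i}{w'_j}\leq e^{-\ell}.
\end{equation}
In particular,
\begin{align}
f_i\leq g'_j-\ell\quad&\Rightarrow\quad
\scal{y_{i+1}}{y'_j}\leq e^{-\ell/2},\label{e:obtuseV}\\
f_i\geq g'_j+\ell\quad&\Rightarrow\quad
\scal{w_i}{w'_j}\leq e^{-\ell/2}.\label{e:obtuseP}
\end{align}

\emph{Step 3: Steep and ordinary ladders.}
Note that $f_i+g_i=\log(\gamma_i/\gamma_{i+1})$. Call a noninitial
selected ladder \emph{steep} if
\begin{equation}
\label{e:steep}
f_0+g_0\geq f_{W-1}+g_{W-1}+6\ell,
\end{equation}
and \emph{ordinary} otherwise. For an ordinary ladder, take $\iota=0$ and
$\tau=\log(\gamma_1/\gamma_0)-3\ell$ in Lemma~\ref{l:exist}. Then
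\[
\psi(1)-\psi(0)\geq2\ell\quad\text{and}\quad
\psi(W)-\psi(W-1)\leq9\ell-\ell^{-4}(2W-1)\leq-2\ell.
\]
Its index therefore carries a peak of size $6\kappa$. Keeping every
$\Lambda$th such index leaves a separated set. By Lemma~\ref{l:count},
there are $\lesssim k\omega^2$ ordinary ladders. It remains to count the
steep ones.

\emph{Step 4: The triples.}
We list triples $(G_t,F_t,G'_t)$ by going through the selected ladders in
increasing order. The ladder at $0$, if it is selected, contributes
nothing. The others contribute as follows:
\[
\begin{array}{ll}
\text{initial:}&\big(2,\;1,\;\lfloor g_1/\ell\rfloor\big);\\[1mm]
\text{ordinary:}&\big(\lfloor g_i/\ell\rfloor+3,\;\lceil f_i/\ell\rceil,\;
\lfloor g_{i+1}/\ell\rfloor\big)\quad\text{for}\;i=0,\ldots,W-1;\\[1mm]
\text{steep:}&\big(\lfloor g_0/\ell\rfloor,\;\lceil f_{W-1}/\ell\rceil,\;
\lfloor g_W/\ell\rfloor\big).
\end{array}
\]
We always have $G'_t\geq-1$. By \eqref{e:restart}, the level $g_0$ of a
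noninitial ladder is at most the level which appears in the last entry of
the preceding triple. Hence $G_{t+1}\leq G'_t+3$ for every $t$, and
$G_{t+1}\leq G'_t$ if triple $t+1$ is steep. By Steps 1 and 3,
\begin{equation}
\label{e:jumps}
\sum_t\max\{G_{t+1}-G'_t,0\}\lesssim k\kappa\omega.
\end{equation}

\emph{Step 5: Rising and falling sets.}
Given a rising or a falling set of triples, we keep every $W\Lambda$th
one. The indices of the corresponding ladders are then at least $\Lambda$
apart, so that \eqref{e:obtuseV} and \eqref{e:obtuseP} are available.

Each triple has an index $i$ such that $f_i\leq\ell F_t$ and
$g_{i+1}\geq\ell G'_t$. Attach to it the vector $y_{i+1}/\|y_{i+1}\|$. In
a rising set, \eqref{e:obtuseV} shows that these unit vectors have
pairwise scalar products at most $e^{-\ell/2}$. By Lemma~\ref{l:gram} and
the facts following it, there are at most $20\min\{4\kappa^2,d\}$ of them.
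Thus rising sets have $\lesssim\omega^2$ elements.

A falling set contains at most one initial triple. For two of its ordinary
triples, $\lceil f_i/\ell\rceil\geq\lfloor g'_j/\ell\rfloor+3$ gives
$f_i\geq g'_j+\ell$. For two of its steep triples, we only get
$f_{W-1}\geq g'_0-2\ell$. However, \eqref{e:steep} lets us split the steep
triples into two classes: those with $f_0\geq f_{W-1}+3\ell$, and the
others, for which $g_0\geq g_{W-1}+3\ell$. Within the first class,
$f_0\geq g'_0+\ell$. Within the second, $f_{W-1}\geq g'_{W-1}+\ell$.
Attach $w_i$ to an ordinary triple, $w_0$ to a steep triple of the first
class, and $w_{W-1}$ to one of the second class. By \eqref{e:obtuseP} and
Lemma~\ref{l:gram}, each of these three families has at most $20k$
members. Thus falling sets have $\lesssim k$ elements.

Lemma~\ref{l:es}\ref{l:esii} and \eqref{e:jumps} now show that there are
$\lesssim k\omega^2+k\kappa\omega\lesssim k\kappa\omega$ triples. Every
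selected index, with at most one exception, contributes a triple. This
completes the proof.
\end{proof}

Next, we show that the product $k\kappa^2$ does occur. We prescribe an
orbit and then fit a set to it, in the spirit of the interpolation method
of \cite{Tayl17}.

\begin{theorem}
\label{t:lower}
Let $k\geq4$, $\kappa\geq3$, and $d\geq\kappa^2$. Then
Problem~\ref{prob:1} has an instance in which $\KK$ is finite-dimensional,
$C$ is a polyhedron, and $\TT\geq(k-2)(\kappa^2-4)$.
\end{theorem}
\begin{proof}
Set $s=k-2$, $q=\lceil\kappa^2\rceil-4$, $N=sq$, $V=\RR\oplus\RR^{q-1}$,
and $\KK=V\oplus\RR^k$. Let $(v_i)_{0\leq i<q}$ and
$(w_i)_{i\in\ZZ/(k+1)\ZZ}$ be the vertices of regular simplices inscribed
in the unit spheres of $\RR^{q-1}$ and $\RR^k$. Set
\[
\alpha_n=\big(1,\sqrt q\,v_{\lfloor n/s\rfloor}\big)\in V\quad(0\leq n<N),
\qquad\beta_n=w_n+w_{n+1}\in V^\bot\quad(n\in\ZZ),
\]
and $\alpha_N=0$. Then $\scal{\alpha_i}{\alpha_j}=-1/(q-1)$ if
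$0\leq i\leq j-s$ and $j<N$, while
\[
\scal{\beta_{n-1}}{\beta_n}=1-3/k>0\quad\text{and}\quad
\scal{\beta_i}{\beta_j}=-4/k\;\;\text{if}\;\;2\leq j-i\leq s+1.
\]
For $\varepsilon\in\left]0,1\right[$, set
\[
D_n=\varepsilon^{n^2+(s-1/2)n},\quad\delta_n=\varepsilon^{2n},\quad
a_n=D_n\alpha_n,\quad b_n=D_n\delta_n\beta_n.
\]
For $0\leq n<N$, define $r_n=a_n+b_n$ and
$p_n=\sum_{n<j<N}a_j+b_{n-1}-b_n$. As $\varepsilon\downarrow0$,
\begin{equation}
\label{e:asym}
\frac{\scal{p_m}{r_n}}{D_n}=
D_{m+1}\big(\scal{\alpha_{m+1}}{\alpha_n}+o(1)\big)+
D_{m-1}\delta_{m-1}\delta_n\big(\scal{\beta_{m-1}}{\beta_n}+o(1)\big).
\end{equation}
The ratio of the first coefficient to the second is
$\varepsilon^{2(m-n+s)+1}$. If $n-m>s$, the first term dominates and is
negative. If $1\leq n-m\leq s$, the second term dominates and is negative.
If $m=n$, the second term dominates and is positive. If $m>n$, both terms
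are $o(D_{n-1}\delta_{n-1}\delta_n)$. We can therefore fix $\varepsilon$
so that
\[
\scal{p_n}{r_n}>0\quad\text{and}\quad\scal{p_m-p_n}{r_n}\leq0
\qquad(0\leq m,n<N).
\]

Set $C=\bigcap_{n<N}\{y\in\KK\mid\scal{y-p_n}{r_n}\leq0\}$ and
$z_n=p_n+r_n=\sum_{n\leq j<N}a_j+b_{n-1}$. Then $P_Cz_n=p_n$, and
$z_0,\ldots,z_{N-1}$ are the first iterates of \eqref{e:algo}. None of
them lies in $C$, since $r_n\neq0$. Hence
$\TT\geq N\geq(k-2)(\kappa^2-4)$.

It remains to check \eqref{e:slater}. Let $t>0$, $\widehat x=(-t,0)\in V$,
and $\varrho=t/\sqrt{q+3}$. Since $\|r_n\|\leq D_n\sqrt{q+3}$, every
$y\in B(\widehat x;\varrho)$ satisfies
$\scal{y}{r_n}\leq0<\scal{p_n}{r_n}$ and thus lies in $C$. Finally,
$\|z_0-\widehat x\|/\varrho\to\sqrt{q+3}<\kappa$ as $t\to+\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{t:lower} shows that $\TT$ admits no bound in terms of
$\kappa$ and $\dim V$ alone. By Theorem~\ref{t:upper}, it does admit one
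in terms of $\kappa$ and $\dim V^\bot$.
\end{remark}

\begin{remark}
For fixed $k$ and finite $d$, \eqref{e:main} is linear in $\kappa$ up to
logarithms, and this power is optimal. Indeed, let $V=\RR\times\{0\}$ in
$\RR^2$, let $\vartheta\in\left]0,\pi/6\right]$, let $C$ be the half-plane
through $0$ with outer normal $(\sin\vartheta,\cos\vartheta)$, and let
$z_0=(1,0)$. Then \eqref{e:slater} holds for every
$\kappa>1/\sin\vartheta$. As long as $(n+1)\vartheta<\pi$, we have
$z_n=\cos^n\!\vartheta\,(\cos n\vartheta,\sin n\vartheta)\notin C$. Hence
$\TT\geq\pi/\vartheta-1$.
\end{remark}

\section{Application to composite feasibility problems}
\label{sec:5}

The graph of a bounded linear operator with values in $\RR^k$ has
codimension $k$, whatever its domain. Theorem~\ref{t:upper} is therefore
well suited to the framework of \cite{Algh14}.

\begin{problem}
\label{prob:2}
Let $\HH$ be a real Hilbert space, let $k\geq1$, let $L\colon\HH\to\RR^k$
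be linear and bounded, and let $C\subset\HH$ and $D\subset\RR^k$ be closed
and convex. Suppose that $B(\widehat x;\varrho)\subset C$ and
$B(L\widehat x;\varrho)\subset D$ for some $\widehat x\in\HH$ and some
$\varrho>0$. Find $x\in C$ such that $Lx\in D$.
\end{problem}

The next iteration is the method of \cite[Theorem~4.1]{Algh14} applied to
the normal cones of $C$ and $D$, without relaxation or errors. It requires
only the inverse of a $k\times k$ matrix.

\begin{corollary}
\label{c:1}
In Problem~\ref{prob:2}, set $R=(\Id+LL^*)^{-1}$. Let $x_0\in\HH$,
$v_0\in\RR^k$, and $\kappa\geq2$ be such that
\[
\|x_0-\widehat x\|^2+\|L(x_0-\widehat x)\|^2+\|v_0\|^2+\|L^*v_0\|^2
\leq\kappa^2\varrho^2,
\]
and iterate
\begin{equation}
\label{e:pd}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
p_n=P_C(x_n-L^*v_n)\\
q_n=P_D(Lx_n+v_n)\\
w_n=R(Lp_n-q_n)\\
x_{n+1}=p_n-L^*w_n\\
v_{n+1}=v_n+w_n.
\end{array}
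\right.
\end{equation}
Then there exists a solution $\overline x$ to Problem~\ref{prob:2} such
that $(x_n,v_n)=(\overline x,0)$ for every
$n\geq ck\kappa^2\log^c(2k\kappa)$.
\end{corollary}
\begin{proof}
Set $\KK=\HH\oplus\RR^k$ and $V=\{(x,Lx)\mid x\in\HH\}$. Then
$V^\bot=\{(-L^*v,v)\mid v\in\RR^k\}$ and, by \cite[Lemma~3.1]{Algh14},
$P_{V^\bot}(p,q)=(L^*R(Lp-q),-R(Lp-q))$. Thus $(x_n,Lx_n)$ and
$(-L^*v_n,v_n)$ are the iterates of \eqref{e:algo} for the set
$C\times D$, which contains $B((\widehat x,L\widehat x);\varrho)$. Apply
Theorem~\ref{t:upper}.
\end{proof}

Equality constraints are covered as well. The next corollary removes the
polyhedrality assumption from \cite[Theorem~3.7]{Baus16} and bounds the
number of iterations.

\begin{corollary}
\label{c:2}
Let $\HH$ be a real Hilbert space, let $M$ be a closed affine subspace of
finite codimension $k\geq1$, and let $C\subset\HH$ be closed and convex.
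Suppose that $\widehat x\in M$, $\varrho>0$, $\kappa\geq2$,
$B(\widehat x;\varrho)\subset C$, and
$y_0\in B(\widehat x;\kappa\varrho)$. Set
\[
(\forall n\in\NN)\quad y_{n+1}=y_n-P_My_n+P_C(2P_My_n-y_n).
\]
Then $y_n$ is constant and lies in $M\cap C$ for
$n\geq ck\kappa^2\log^c(2k\kappa)$.
\end{corollary}
\begin{proof}
Translate so that $\widehat x=0$, and set $V=M$, $x_n=P_Vy_n$, and
$u_n=-P_{V^\bot}y_n$. Then $y_{n+1}=P_C(x_n+u_n)-u_n$, so that
$(x_n,u_n)$ satisfies \eqref{e:algo}; see also
\cite[Lemma~2.17]{Baus16}. Since $\|x_0+u_0\|=\|y_0\|$,
Theorem~\ref{t:upper} applies.
\end{proof}

\section{Concluding remarks}
\label{sec:6}

Under Slater's condition and in finite codimension, the method of partial
inverses solves every convex feasibility problem exactly in a number of
iterations which is polynomial in $k$ and $\kappa$. It does so without
knowing $\widehat x$, $\varrho$, or $\kappa$. Several questions remain.
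The logarithmic exponent produced by our proof is large, and we do not
know whether any logarithm is needed. We have not determined the worst
case for all values of $d<\kappa^2$. The sets in Theorem~\ref{t:lower} are
not built as Cartesian products, so we do not claim that
Corollary~\ref{c:1} is sharp. Finally, the relaxations and the errors
allowed in \cite{Algh14} are not covered by our analysis.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Algh14}
M. A. Alghamdi, A. Alotaibi, P. L. Combettes, and N. Shahzad,
A primal-dual method of partial inverses for composite inclusions,
\emph{Optim. Lett.}, vol. 8, pp. 2271--2284, 2014.

\bibitem{Baus17}
H. H. Bauschke and M. N. Dao,
On the finite convergence of the Douglas--Rachford algorithm for solving
(not necessarily convex) feasibility problems in Euclidean spaces,
\emph{SIAM J. Optim.}, vol. 27, pp. 507--537, 2017.

\bibitem{Baus16}
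H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan,
On Slater's condition and finite convergence of the Douglas--Rachford
algorithm for solving convex feasibility problems in Euclidean spaces,
\emph{J. Global Optim.}, vol. 65, pp. 329--349, 2016.
Numbering as in arXiv:1504.06969.

\bibitem{Baus26}
H. H. Bauschke and T. T. Tung,
Finite convergence of a generalized perceptron algorithm,
arXiv:2604.22265, 2026.

\bibitem{Erdo35}
P. Erd\H os and G. Szekeres,
A combinatorial problem in geometry,
\emph{Compositio Math.}, vol. 2, pp. 463--470, 1935.

\bibitem{Guig26}
V. Guigues, R. Behling, and A. Henarejos,
Relaxed centralized circumcentered-reflection methods for convex
feasibility: Convergence and finite termination,
arXiv:2610.13713, 2026.

\bibitem{Kwap70}
S. Kwapie\'n and A. Pe\l czy\'nski,
The main triangle projection in matrix spaces and its applications,
\emph{Studia Math.}, vol. 34, pp. 43--68, 1970.

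\bibitem{Luqu84}
F. J. Luque,
Asymptotic convergence analysis of the proximal point algorithm,
\emph{SIAM J. Control Optim.}, vol. 22, pp. 277--293, 1984.

\bibitem{Novi62}
A. B. J. Novikoff,
On convergence proofs on perceptrons,
\emph{Proc. Sympos. Math. Theory of Automata}, vol. 12, pp. 615--622, 1962.

\bibitem{Pena21}
J. Pe\~na, J. C. Vera, and L. F. Zuluaga,
Linear convergence of the Douglas--Rachford algorithm via a generic error
bound condition, arXiv:2111.06071, 2021.

\bibitem{Rank55}
R. A. Rankin,
The closest packing of spherical caps in $n$ dimensions,
\emph{Proc. Glasgow Math. Assoc.}, vol. 2, pp. 139--144, 1955.

\bibitem{Rock76}
R. T. Rockafellar,
Monotone operators and the proximal point algorithm,
\emph{SIAM J. Control Optim.}, vol. 14, pp. 877--898, 1976.

\bibitem{Spin83}
J. E. Spingarn,
Partial inverse of a monotone operator,
\emph{Appl. Math. Optim.}, vol. 10, pp. 247--265, 1983.

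\bibitem{Spin85}
J. E. Spingarn,
A primal-dual projection method for solving systems of linear
inequalities,
\emph{Linear Algebra Appl.}, vol. 65, pp. 45--62, 1985.

\bibitem{Tayl17}
A. B. Taylor, J. M. Hendrickx, and F. Glineur,
Exact worst-case performance of first-order methods for composite convex
optimization,
\emph{SIAM J. Optim.}, vol. 27, pp. 1283--1313, 2017.

\end{thebibliography}
\end{document}
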